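\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,bm,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}
\begin{center}
{\Large \bf The Cost of Classifying First in Joint Prediction of Quantitative and Qualitative Responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Data with a quantitative and a qualitative response are often described by a Gaussian model with $K$ classes and a common covariance matrix.
A convenient predictor of the quantitative response classifies the new observation and then applies the regression of the chosen class.
However, this predictor differs from the conditional mean even when all parameters are known.
We study the worst ratio of the two mean squared errors over all models with equally likely classes and separation $\Delta$.
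When separation is measured by the smallest discriminant eigenvalue and $\Delta^2=\tau\ln K$, there are three regimes.
The worst ratio is $K^{(1-\sqrt\tau/2)^2+o(1)}$ for $\tau<4$, is bounded but stays above $4/\pi$ for $4<\tau<16$, and tends to $4/\pi$ for $\tau>16$.
When only the pairwise distances are bounded below, the threshold $16$ remains sharp, and the worst ratio for fixed $\Delta$ is $K\exp\{-(1+o(1))\Delta\sqrt{\ln K}\}$.
In a sparse example, classifying first is worse than ignoring the predictors by a power of $K$.
\end{abstract}

\section{Introduction}
Many experiments record quantitative and qualitative (QQ) responses on the same units, and both have to be predicted \citep{deng}.
\cite{kang} proposed a generative method, called GAQQ, for this task.
As in the location model of \cite{olkin}, the predictors and the quantitative response are jointly normal within each class.
GAQQ assigns a new observation to a class by linear discriminant analysis (LDA) and reports the regression prediction of that class.
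Theorem 4 of \cite{kang} states that its mean squared error (MSE) approaches that of the same procedure with known parameters, which they take as the optimal benchmark.

This benchmark uses the best classifier, but the best predictor under squared loss averages the class regressions with their posterior probabilities.
The gap between the two does not shrink as the training sample grows.
We ask how large it can be, and how far apart $K$ classes must be before classifying first is safe for every quantitative response.
To our knowledge, this question has not been studied. The closest earlier work falls into two groups.

The first group compares hard decisions with posterior averages.
If the squared errors are summed over all $K$ class indicators, the nearest neighbor inequality of \cite{cover} puts the ratio between $1$ and $2$.
This does not control a single response.
\cite{lozano} studied the minimum MSE for discrete signals at high signal-to-noise ratio.
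\citet[Theorems 2 and 3]{alvarado} found its exact asymptotics, together with those of the error rate, and their two formulas contain the constant $4/\pi$.
They treat a fixed set of points on a line, or a product of such sets, and the estimated quantity is the point itself.
\cite{serov} studied hard assignment for the different purpose of estimating mixture means.

The second group studies the error rate when the number of classes grows.
For orthogonal signals at mutual distance $\Delta$, the values $\Delta^2=4\ln K$ and $\Delta^2=16\ln K$ correspond to the channel capacity and the critical rate \citep{gallager}.
The first is also the freezing point of the random energy model \citep{derrida}.
For general codes, \cite{seguin} and \cite{barg} gave lower bounds that show when the union bound is accurate.
These works weigh all misclassifications equally, whereas a quantitative response can put all its weight on the errors involving one class.

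Our contributions are the following.
First, we prove that the ratio of the excess errors tends to $4/\pi$ whenever the smallest Mahalanobis distance $\Delta$ between classes satisfies $\Delta-4\sqrt{\ln K}\to\infty$.
The convergence is uniform in the number of classes, the dimension, the positions of the means and the response.
Second, we compute the exact limit for equidistant classes below this threshold, which shows that the coefficient $4$ cannot be reduced.
Third, when all discriminant eigenvalues are bounded below, we find the worst ratio up to logarithmic factors and show that its polynomial growth stops at $\Delta=2\sqrt{\ln K}$.
Fourth, under pairwise separation alone, we determine the first-order gain over the trivial bound $K$ when $\Delta=o(\sqrt{\ln K})$.

Section \ref{sec:model} describes the model and the two predictors.
Section \ref{sec:theory} states the results, and Section \ref{sec:examples} examines two examples.
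Section \ref{sec:discussion} discusses what remains open. All proofs are given in the Appendix.

\section{The Model and the Two Predictors}\label{sec:model}
\subsection{The Model}
Let $\bm X\in\mathbb R^{p-1}$ be the predictors, $y$ the quantitative response, and $Z\in\{1,\ldots,K\}$ the qualitative response, where $K\ge2$.
We assume that
\begin{equation}\label{eq:model}
\Pr(Z=k)=1/K,\qquad (\bm X',y)'\mid Z=k\sim N(\bm\mu_k,\bm\Sigma),
\end{equation}
with $\bm\Sigma$ positive definite.
Write $\bm\mu_k=(\bm\mu_{kX}',\mu_{ky})'$, and denote the blocks of $\bm\Sigma$ by $\bm\Sigma_X$, $\bm\Sigma_{Xy}$ and $\sigma_y^2$. Put
\[
\bm\beta=\bm\Sigma_X^{-1}\bm\Sigma_{Xy},\qquad a_k=\mu_{ky}-\bm\beta'\bm\mu_{kX},\qquad \sigma^2=\sigma_y^2-\bm\Sigma_{Xy}'\bm\beta .
\]
Then $y=\bm\beta'\bm X+a_Z+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $(\bm X,Z)$.
We assume that the intercepts $a_k$ are not all equal, since otherwise the class is irrelevant to the prediction of $y$.

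We work with the standardized observation $\bm x=\bm\Sigma_X^{-1/2}\bm X$.
In class $k$ it has mean $\bm\nu_k=\bm\Sigma_X^{-1/2}\bm\mu_{kX}$, identity covariance, and a density denoted by $f_k$.
Let $F=\sum_kf_k$, and let $d_{kl}=\|\bm\nu_k-\bm\nu_l\|$ be the Mahalanobis distances, assumed positive for $k\ne l$.

\subsection{Model Prediction}
The LDA rule sets $\hat Z=l$ on the region $V_l$ where $f_l$ is the largest density. Ties have probability zero.
The predictor that classifies first and the conditional mean of $y$ are, respectively,
\[
\hat y^{C}=\bm\beta'\bm X+a_{\hat Z},\qquad \hat y^{O}=\bm\beta'\bm X+\sum_{k=1}^K a_k\frac{f_k(\bm x)}{F(\bm x)} .
\]
Denote their mean squared errors by $MSE_C$ and $MSE_O$. The former is the quantity called $MSE_{Bayes}$ by \cite{kang}.

For $k\ne l$, define
\[
w_{kl}=(a_k-a_l)^2,\qquad H_{kl}=\int_{V_l}f_k,\qquad S_{kl}=\int\frac{f_kf_l}{F},\qquad Q_{kl}=\Phi(-d_{kl}/2),
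\]
where $\Phi$ is the standard normal distribution function. Summing over ordered pairs, let
\[
H=\sum_{k\ne l}w_{kl}H_{kl},\qquad S=\frac12\sum_{k\ne l}w_{kl}S_{kl},\qquad U=\sum_{k\ne l}w_{kl}Q_{kl}.
\]
The posterior variance of $a_Z$ is $\sum_{k<l}w_{kl}f_kf_l/F^2$. Hence
\begin{equation}\label{eq:mse}
MSE_C=\sigma^2+H/K,\qquad MSE_O=\sigma^2+S/K .
\end{equation}
The quantity $U$ is the union bound for $H$.
All three sums depend only on the distances and the intercepts, because the component of $\bm x$ orthogonal to the affine span of the means integrates out.

\section{Theoretical Properties}\label{sec:theory}
The variance $\sigma^2$ would remain even if $Z$ were observed, so we compare the errors in excess of it.
\begin{definition}
The cost of classifying first is
\[
\rho=\frac{MSE_C-\sigma^2}{MSE_O-\sigma^2}=\frac HS .
\]
\end{definition}
We consider two separation conditions, each with a parameter $\Delta>0$.
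\begin{itemize}
\item(S1) $d_{kl}\ge\Delta$ for all $k\neq l$.
\item(S2) $\|\sum_kc_k\bm\nu_k\|^2\ge\frac12\Delta^2\sum_kc_k^2$ whenever $\sum_kc_k=0$.
\end{itemize}
Condition (S1) corresponds, up to normalization, to condition (C6) of \cite{kang}.
Condition (S2) extends it from pairwise differences to all contrasts, and so implies (S1).
It says that the discriminant matrix $\sum_k(\bm\nu_k-\bar{\bm\nu})(\bm\nu_k-\bar{\bm\nu})'$ has $K-1$ eigenvalues of size at least $\Delta^2/2$.

Let $\rho_1=\rho_1(K,\Delta)$ and $\rho_2=\rho_2(K,\Delta)$ be the suprema of $\rho$ over all models \eqref{eq:model}, in any dimension, that satisfy (S1) and (S2), respectively.
They are also the suprema of the total ratio $MSE_C/MSE_O$.
Indeed, by \eqref{eq:mse} that ratio is at most $\rho$, and it approaches $\rho$ when all intercepts are multiplied by a large number.
We always have $1\le\rho_2\le\rho_1\le K$; see Lemma \ref{lem:basic}.
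From now on, $L=\ln K$. The main result is as follows.

\begin{theorem}\label{thm:main}
Let $K\to\infty$ and $\Delta^2/L\to\tau\in[0,\infty)$.\\
(1) If $\tau\le4$, then $\rho_2=K^{(1-\sqrt\tau/2)^2+o(1)}$.\\
(2) If $4<\tau<16$, then $4/\pi<\liminf\rho_2\le\limsup\rho_2\le4\sqrt\tau/(\sqrt\tau-2)$.\\
(3) If $\tau>16$, then both $\rho_1$ and $\rho_2$ tend to $4/\pi$.\\
(4) If $\tau=0$ and $\Delta\sqrt L\to\infty$, then both $\rho_1$ and $\rho_2$ are $K\exp\{-(1+o(1))\Delta\sqrt L\}$.
\end{theorem}

Since $\rho_1\ge\rho_2$, the threshold $16$ in part (3) is sharp under either condition.
Theorem \ref{thm:main} follows from the next four theorems. The first evaluates both errors for well separated classes.

\begin{theorem}\label{thm:universal}
Assume (S1) with $\Delta\ge4\sqrt L$, and let $\eta=\exp\{-(\Delta-4\sqrt L)^2/32\}$. For an absolute constant $C$,
\[
0\le1-\frac HU\le C\eta,\qquad \Big|\frac SU-\frac\pi4\Big|\le C(\eta+\Delta^{-2}).
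\]
In particular, $\rho\to4/\pi$ along every sequence of models with $\Delta-4\sqrt L\to\infty$.
\end{theorem}

Thus, in this range, classifying first adds about $27\%$ to the excess error of every response, and further separation does not reduce this percentage.
Summing the bound $U-H\le C\eta U$ over the $K$ class indicators also shows that the misclassification rate is $\{1+O(\eta)\}K^{-1}\sum_{k\ne l}Q_{kl}$.
The proof rests on the fact that an error between two classes occurs near their midpoint.
The midpoints between one class and all the others form a new classification problem with separation $\Delta/2$.
That problem has small error for every prior once $\Delta/2$ is well above $2\sqrt L$, and the intercepts can be absorbed into its prior.

\begin{theorem}\label{thm:simplex}
Suppose that $d_{kl}=\Delta$ for all $k\ne l$. Let $K\to\infty$ and $\Delta^2/L\to\tau\in(4,16)$, and put $m=2/\sqrt\tau$. Then, for any intercepts,
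\[
\rho\longrightarrow\rho^*(m)=\frac{2}{(1-m)\,\Gamma(1-m)^{1/m}} .
\]
The function $\rho^*$ is strictly increasing on $(0,1)$, and $\rho^*(1/2)=4/\pi$.
\end{theorem}

For the next result, let $\phi$ be the standard normal density and $R(z)=\Phi(-z)/\phi(z)$ the Mills ratio.

\begin{theorem}\label{thm:contrast}
Let $b=\Delta/\sqrt2$.\\
(1) For all $K\ge2$ and $\Delta>0$, we have $\rho_2\le4(1+b)R(b-\sqrt{2L})$.\\
(2) If $\Delta\le2\sqrt L$, then
\[
\rho_2\ge\frac{\exp\{(\sqrt L-\Delta/2)^2\}}{21\{1+(2\Delta\sqrt L)^{1/2}\}} .
\]
\end{theorem}

Because $R(b-\sqrt{2L})\le\sqrt{2\pi}\exp\{(\sqrt L-\Delta/2)^2\}$, the two bounds differ by a factor $O(L)$.
The last theorem shows that, for small separation, replacing (S2) by (S1) makes no difference to first order.

\begin{theorem}\label{thm:small}
For every $\epsilon\in(0,1/3)$ there is $c_\epsilon>0$ such that
\[
\rho_1\le16K\exp\{-(1-3\epsilon)\Delta\sqrt L\}\qquad\text{whenever }\Delta\le c_\epsilon\sqrt L .
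\]
\end{theorem}

\section{Examples}\label{sec:examples}
In both examples $\bm\Sigma=\bm I$ and $b=\Delta/\sqrt2$, and $\bm e_1,\ldots,\bm e_K$ is the standard basis of $\mathbb R^K$.
Each class has one marker variable, so every mean difference has at most three nonzero entries.
Both examples therefore have the kind of sparsity for which GAQQ is designed.

\subsection{Markers of Equal Strength}
Let $\bm\nu_k=b\bm e_k$ for all $k$. This model satisfies (S2), and all its distances equal $\Delta$.
By Theorems \ref{thm:universal} and \ref{thm:simplex}, the limiting cost is $4/\pi\approx1.273$ for every $\tau>16$.
It rises to about $1.368$ at $\tau=9$ and $1.488$ at $\tau=6.25$, and it tends to $2$ as $\tau$ decreases to $4$.

\subsection{One Stronger Marker}
Let $\Delta\le2\sqrt L$, and take
\begin{equation}\label{eq:example}
\bm\nu_k=b\bm e_k\quad(k<K),\qquad \bm\nu_K=r\bm e_K,\qquad r^2=2b\sqrt{2L}-b^2 .
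\end{equation}
Since $r\ge b$, condition (S2) holds.
Let $a_K=\sqrt K$ and $a_k=0$ otherwise.
Then $\E y^2=2$, so the constant prediction $0$ has MSE equal to $2$.
In contrast, for $\Delta^2=\tau L$ with $0<\tau<4$, the proof of Theorem \ref{thm:contrast}(2) gives
\[
MSE_C\ge K^{(1-\sqrt\tau/2)^2-o(1)} .
\]
For example, the error is at least $K^{1/4-o(1)}$ when $\Delta=\sqrt L$.
The reason is that class $K$ is selected far more often than it occurs, usually at points where its posterior probability is the largest one but is still very small.

\section{Discussion}\label{sec:discussion}
We have measured the loss caused by using a predicted label to choose a regression in the Gaussian QQ model.
With known parameters, the loss is avoided at almost no computational cost.
The prediction algorithm of \cite{kang} already computes a candidate value of $y$ and a density for each class, and $\hat y^O$ is the average of the candidates weighted by those densities.
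The reported label need not change.

Some questions remain open.
Under (S1) alone, we have not determined the exponent of $\rho_1$ for $0<\tau\le16$.
Theorems \ref{thm:contrast} and \ref{thm:small}, with monotonicity in $\Delta$, show that it is at least $(1-\sqrt\tau/2)_+^2$, is smaller than $1$, and is $1-\sqrt\tau+o(\sqrt\tau)$ as $\tau\to0$.
Under (S2), we have bounded the worst ratio for $4<\tau\le16$ but have not found its limit.
Finally, our results assume equal class probabilities and known parameters. They describe the benchmark that GAQQ aims at and do not include estimation error.

\clearpage
\section*{Appendix}
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\bm\xi=(\xi_1,\xi_2,\ldots)$ is a standard normal vector.
We use three standard facts. See \cite{boucheron} for Gaussian concentration and the Sudakov--Fernique inequality.
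\begin{itemize}
\item(F1) $R(z)=\int_0^\infty e^{-zu-u^2/2}\,du$ is decreasing and is at most $1/\phi(z)$. For $z>0$, $1/(1+z)\le R(z)\le1/z$.
\item(F2) If $\bm x\sim N(\bm\nu,\bm I)$ and $h$ is $r$-Lipschitz, then $\Pr\{h(\bm x)-\E h(\bm x)\ge s\}\le e^{-s^2/(2r^2)}$ for $s\ge0$.
This also holds for $N(\bm\nu,\bm I)$ conditioned on a half-space, which is a $1$-Lipschitz image of the standard normal law \citep{caffarelli}.
\item(F3) For a nonempty set $A$ of classes, let $\omega(A)=\E\max_{j\in A}\bm\xi'\bm\nu_j$.
If all distances in $A$ are at least $\delta$, then $\omega(A)\ge(\delta/\sqrt2)\E\max_{i\le|A|}\xi_i$.
Moreover, $c\sqrt{\ln N}\le\E\max_{i\le N}\xi_i\le\sqrt{2\ln N}$, and $\E\max_{i\le N}\xi_i\sim\sqrt{2\ln N}$ as $N\to\infty$.
\end{itemize}
For an ordered pair $(k,l)$, let $\bm c_{kl}=(\bm\nu_k+\bm\nu_l)/2$ and $z=(\bm x-\bm c_{kl})'(\bm\nu_l-\bm\nu_k)/d_{kl}$.
Write $\E_{kl}$ for expectation under $N(\bm c_{kl},\bm I)$. Then, for any function $h\ge0$,
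\begin{equation}\label{eq:pair}
f_l/f_k=e^{d_{kl}z},\qquad\int h\sqrt{f_kf_l}=e^{-d_{kl}^2/8}\,\E_{kl}h .
\end{equation}

\begin{lemma}\label{lem:basic}
We have $H\le KS$, $H\le U\le2KS$, and $\sum_l\int_{V_l}\max_{k\ne l}w_{kl}f_k\le2S$.
\end{lemma}
\begin{proof}
Let $\bar a=\sum_ka_kf_k/F$ and $v=\sum_kf_k(a_k-\bar a)^2=\sum_{k<l}w_{kl}f_kf_l/F$, so that $S=\int v$.
On $V_l$ we have $f_l/F\ge1/K$, hence $Kv\ge\sum_{k\ne l}w_{kl}f_k$. This gives $H\le KS$.
Since $V_l\subset\{f_l\ge f_k\}$, we have $H_{kl}\le Q_{kl}$ and $H\le U$. Next,
\[
f_k(a_k-\bar a)^2+f_l(a_l-\bar a)^2\ge w_{kl}\frac{f_kf_l}{f_k+f_l}\ge\frac12w_{kl}\min(f_k,f_l).
\]
On $V_l$ this implies $w_{kl}f_k\le2v$, which proves the last claim.
Summing the display over $k<l$ and using $\int\min(f_k,f_l)=2Q_{kl}$ gives $(K-1)S\ge U/2$.
\end{proof}

The next lemma uses the fact that moving Gaussian means apart cannot increase the Bayes error.
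This is a known principle of Kneser--Poulsen type; see \cite{csikos}, \cite{balitskiy} and, for entropy, \cite{aishwarya}.
We include a proof by the interpolation method of \cite{kahane}.

\begin{lemma}\label{lem:compare}
For $i=1,\ldots,N$ with $N\le K$, let $g_i$ be $\lambda_i>0$ times the density of $N(\bm c_i,\bm I)$.
If $\|\bm c_i-\bm c_j\|\ge D\ge2\sqrt L$ for all $i\ne j$, then
\[
\sum_i\int\min\Big(g_i,\sum_{j\ne i}g_j\Big)\le2e^{-(D-2\sqrt L)^2/8}\sum_i\lambda_i .
\]
\end{lemma}
\begin{proof}
We may assume $N\ge2$. The left side is at most $2\int(\sum_ig_i-\max_ig_i)$, so we need a lower bound for $\int\max_ig_i$.
Let $\bm G^1$ be the Gram matrix of the $\bm c_i$, and put $\bm G^0=(D^2/2)\bm I$, $\bm A=\bm G^1-\bm G^0$ and $\bm G^s=\bm G^0+s\bm A$ for $0\le s\le1$.
For $\bm Y\sim N(\bm0,\bm G^s)$, set $W_i=\lambda_i\exp(Y_i-G^s_{ii}/2)$.
At $s=1$ we have $\E\max_iW_i=\int\max_ig_i$.

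Let $h(\bm W)=(\sum_iW_i^q)^{1/q}$ with $q>1$, and let $B_{ij}=W_iW_j\,\partial_{ij}h(\bm W)$.
Then $B_{ij}\le0$ for $i\ne j$, and $\sum_jB_{ij}=0$ because $h$ is homogeneous of degree one.
In Gaussian integration by parts, the first-order terms cancel against the derivative of $G^s_{ii}/2$. Therefore
\[
\frac{d}{ds}\E h(\bm W)=\frac12\sum_{i,j}A_{ij}\E B_{ij}=-\frac14\sum_{i\ne j}(A_{ii}+A_{jj}-2A_{ij})\E B_{ij}\ge0,
\]
since $A_{ii}+A_{jj}-2A_{ij}=\|\bm c_i-\bm c_j\|^2-D^2$.
Letting $q\to\infty$, we see that it suffices to treat $\bm c_i=(D/\sqrt2)\bm e_i$.
In that case, integrating $g_i$ over the set where the $i$th coordinate is the largest gives
\[
\int\max_ig_i\ge\Pr\Big(\max_{2\le j\le N}\xi_j-\xi_1<D/\sqrt2\Big)\sum_i\lambda_i .
\]
The variable on the right is $\sqrt2$-Lipschitz in $\bm\xi$ and has mean at most $\sqrt{2L}$. Fact (F2) completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:universal}}]
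\emph{Step 1: two classes.}
Fix $k\ne l$ and write $d=d_{kl}$. Then $d\ge4\sqrt{\ln2}>3$, and (F1) gives
\begin{equation}\label{eq:Q}
d^{-1}e^{-d^2/8}\le\sqrt{2\pi}\,Q_{kl}.
\end{equation}
Let $S^0_{kl}=\int f_kf_l/(f_k+f_l)$. By \eqref{eq:pair},
\[
Q_{kl}=\frac{e^{-d^2/8}}2\int\phi(z)e^{-d|z|/2}\,dz,\qquad S^0_{kl}=\frac{e^{-d^2/8}}2\int\frac{\phi(z)}{\cosh(zd/2)}\,dz .
\]
Since $|\phi(z)-\phi(0)|\le z^2$, the two integrals equal $4\phi(0)/d$ and $2\pi\phi(0)/d$ up to $O(d^{-3})$. With \eqref{eq:Q}, this yields
\begin{equation}\label{eq:two}
|S^0_{kl}-(\pi/2)Q_{kl}|\le C\Delta^{-2}Q_{kl}.
\end{equation}

\emph{Step 2: the effect of the other classes.}
Let $F_{kl}=F-f_k-f_l$ and
\[
D_{kl}=\int\min(f_k,f_l)\,\min\Big\{1,\frac{F_{kl}}{\max(f_k,f_l)}\Big\}.
\]
Almost everywhere on $\{f_l\ge f_k\}\setminus V_l$ we have $F_{kl}\ge f_l$, so $0\le Q_{kl}-H_{kl}\le D_{kl}$. Also,
\[
0\le S^0_{kl}-S_{kl}=\int\frac{f_kf_l}{f_k+f_l}\cdot\frac{F_{kl}}F\le D_{kl}.
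\]
In view of \eqref{eq:two}, it remains to prove that $\sum_{k\ne l}w_{kl}D_{kl}\le C\eta U$. Define
\[
J_{kl}=\{j\ne k,l: w_{kj}\ge w_{kl}/4\},\qquad\psi_{kl}=\min\Big\{1,\sum_{j\in J_{kl}}\sqrt{f_j/f_l}\Big\}.
\]
By the triangle inequality for the intercepts, every $j\ne k,l$ belongs to $J_{kl}\cup J_{lk}$. Hence
\[
D_{kl}\le\int\min(f_k,f_l)(\psi_{kl}+\psi_{lk}).
\]

\emph{Step 3: passing to the midpoint.}
Fix the component of $\bm x$ orthogonal to $\bm\nu_l-\bm\nu_k$.
The sum that defines $\psi_{kl}$ is convex in $z$.
So, for each $z$, we have $\psi_{kl}\ge\psi_{kl}(z)$ on one of the two half-lines starting at $z$.
It follows that $\psi_{kl}(z)\Phi(-|z|)\le\int\psi_{kl}\phi$, and (F1) gives $\phi(z)\psi_{kl}(z)\le(1+|z|)\int\psi_{kl}\phi$.
Integrating over the orthogonal component and using \eqref{eq:pair},
\[
\int\min(f_k,f_l)\psi_{kl}\le e^{-d^2/8}\,\E_{kl}\psi_{kl}\int(1+|z|)e^{-d|z|/2}\,dz\le7d^{-1}e^{-d^2/8}\,\E_{kl}\psi_{kl}.
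\]
With $\lambda_{kl}=w_{kl}d_{kl}^{-1}e^{-d_{kl}^2/8}$, we obtain
\begin{equation}\label{eq:D}
\sum_{k\ne l}w_{kl}D_{kl}\le14\sum_{k\ne l}\lambda_{kl}\E_{kl}\psi_{kl}.
\end{equation}

\emph{Step 4: classifying the midpoints.}
Fix $k$. For each $l$ with $w_{kl}>0$, let $g_l=w_{kl}d_{kl}^{-1}\sqrt{f_kf_l}$.
This is $\lambda_{kl}$ times the density of $N(\bm c_{kl},\bm I)$, and these centers are at least $\Delta/2$ apart.
If $j\in J_{kl}$ and $d_{kj}\le2d_{kl}$, then $\sqrt{f_j/f_l}\le8g_j/g_l$.
If $d_{kj}>2d_{kl}$, then \eqref{eq:pair} gives
\[
\E_{kl}\sqrt{f_j/f_l}=e^{-(d_{kj}^2-d_{kl}^2)/8}\le e^{-3\Delta^2/8}\le\eta/K,
\]
where we used $K\le e^{\Delta^2/16}$ and $\eta\ge e^{-\Delta^2/32}$.
Lemma \ref{lem:compare} with $D=\Delta/2$ now shows that
\[
\sum_l\lambda_{kl}\E_{kl}\psi_{kl}\le8\sum_l\int\min\Big(g_l,\sum_{j\ne l}g_j\Big)+\eta\sum_l\lambda_{kl}\le17\eta\sum_l\lambda_{kl}.
\]
Sum over $k$, and apply \eqref{eq:D} and \eqref{eq:Q}. This gives $\sum_{k\ne l}w_{kl}D_{kl}\le C\eta U$.
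\end{proof}

The next proof uses the stable limit for sums of exponentials of Gaussian variables, which is known from the random energy model \citep{benarous}. We derive the form that is needed.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:simplex}}]
We may take $\bm\nu_k=b\bm e_k$ with $b=\Delta/\sqrt2$.
By symmetry, $H_{kl}$ and $S_{kl}$ do not depend on the pair. Hence $\rho=2P_H/P_S$, where
\[
P_H=\Pr(\hat Z\ne1\mid Z=1),\qquad P_S=\E(1-f_1/F\mid Z=1).
\]
Define $u$ by $(K-1)\Phi(-u)=1$.
By (F1), $m_K=u/b\to m\in(1/2,1)$ and $(K-1)\phi(u)/b\to m$.
Given $Z=1$, the densities $f_j$ are proportional to $e^{Y_j}$, where $Y_1=b(b+\xi_1-u)$ and $Y_j=b(\xi_j-u)$ for $j\ge2$.
The density of $Y_1$, and $K-1$ times the density of $Y_2$, are respectively
\begin{equation}\label{eq:densities}
\kappa\, e^{(1-m_K)s-s^2/(2b^2)}\qquad\text{and}\qquad\frac{(K-1)\phi(u)}b\,e^{-m_Ks-s^2/(2b^2)},
\end{equation}
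with $\kappa=\phi(b-u)/b$.
Let $T=\sum_{j\ge2}e^{Y_j}$.
Then $P_H$ and $P_S$ are the integrals, against the density of $Y_1$, of
\[
h_1(s)=\Pr\Big(\max_{j\ge2}Y_j>s\Big),\qquad h_2(s)=\E\frac T{T+e^s}=\int_0^\infty e^{-\theta}\{1-\E\exp(-\theta e^{-s}T)\}\,d\theta .
\]

By \eqref{eq:densities} and dominated convergence, $(K-1)\Pr(Y_2>s)\to e^{-ms}$ and, for $\theta>0$,
\[
(K-1)\E\{1-\exp(-\theta e^{Y_2})\}\to\int me^{-ms}\{1-\exp(-\theta e^s)\}\,ds=\Gamma(1-m)\theta^m .
\]
By independence, $h_1(s)\to1-\exp(-e^{-ms})$ and $\E e^{-\theta T}\to\exp\{-\Gamma(1-m)\theta^m\}$.
Both $h_1(s)$ and $h_2(s)$ are at most $1$. They are also at most $(K-1)\E\min(1,e^{Y_2-s})$, which by \eqref{eq:densities} is bounded by $C_me^{-m_Ks}$ for large $K$, with $C_m$ depending only on $m$.
Since $0<1-m<m$, dominated convergence applies to $P_H/\kappa$ and $P_S/\kappa$.

Define $I(\lambda)=\int e^{(1-m)s}\{1-\exp(-\lambda e^{-ms})\}\,ds$ for $\lambda>0$.
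This is finite, and a shift in $s$ gives $I(\lambda)=\lambda^{(1-m)/m}I(1)$.
We conclude that $P_H/\kappa\to I(1)$ and
\[
P_S/\kappa\to\int_0^\infty e^{-\theta}I\{\Gamma(1-m)\theta^m\}\,d\theta=\Gamma(2-m)\,\Gamma(1-m)^{(1-m)/m}I(1).
\]
This proves $\rho\to\rho^*(m)$.

Finally, $\ln\Gamma(1-m)=\gamma m+\sum_{j\ge2}\zeta(j)m^j/j$, where $\gamma$ is Euler's constant. Thus
\[
\ln\rho^*(m)=\ln2-\gamma+\sum_{j\ge1}\Big\{\frac1j-\frac{\zeta(j+1)}{j+1}\Big\}m^j .
\]
Every coefficient in the sum is positive because $\zeta(j+1)<1+1/j$.
The value at $m=1/2$ follows from $\Gamma(1/2)=\sqrt\pi$.
\end{proof}

For Theorem \ref{thm:contrast}, we need to compare the sum and the maximum of independent lognormal variables with arbitrary locations.

\begin{lemma}\label{lem:lognormal}
Let $W_j=\exp(\alpha_j+b\xi_j)$ for $j=1,\ldots,K$, where $b>0$ and $\alpha_j\in\mathbb R$. Put $M=\max_jW_j$ and $T=\sum_jW_j$. Then
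\[
\E M^{-1}\le B\,\E T^{-1},\qquad B=2(1+b)R(b-\sqrt{2L}).
\]
\end{lemma}
\begin{proof}
Let $z_j=(s-\alpha_j)/b$ and $P(s)=\Pr(M\le e^s)=\prod_j\Phi(z_j)$. Define
\[
\chi(z)=\E(e^{b(\xi_1-z)}\mid\xi_1\le z)=\frac{\phi(z)}{\Phi(z)}R(b-z).
\]
Given $\xi_1\le z$, the variable $z-\xi_1$ has density proportional to $e^{zu-u^2/2}$ on $u>0$.
This law is stochastically increasing in $z$, so $\chi$ is decreasing.

Let $z_0=\sqrt{2L}$ and $R_0=R(b-z_0)$.
For $z\le z_0$ we have $\chi(z)\le R_0\phi(z)/\Phi(z)$.
For $z>z_0$ we have $\chi(z)\le\chi(z_0)\le2\phi(z_0)R_0\le R_0/K$.
Since $bP'(s)=P(s)\sum_j\phi(z_j)/\Phi(z_j)$, independence gives
\[
\E(T\,1\{M\le e^s\})=e^sP(s)\sum_j\chi(z_j)\le R_0e^s\{bP'(s)+P(s)\}.
\]
Multiply by $2e^{-2s}$ and integrate over $s\in\mathbb R$.
Both $\int e^{-s}P'(s)\,ds$ and $\int e^{-s}P(s)\,ds$ equal $\E M^{-1}$, so $\E(T/M^2)\le B\,\E M^{-1}$.
The claim follows from the Cauchy--Schwarz inequality $(\E M^{-1})^2\le\E(T/M^2)\,\E T^{-1}$.
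\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:contrast}}]
(1) Let $\bm G$ be the Gram matrix of the $\bm\nu_k$, and let $\bm P=\bm I-\bm1\bm1'/K$.
By (S2), $\bm P\bm G\bm P-b^2\bm P$ is positive semidefinite, so it is the Gram matrix of some vectors $\bm\nu_k^0$.
They satisfy $d_{kl}^2=\|\bm\nu_k^0-\bm\nu_l^0\|^2+2b^2$ for $k\ne l$.
As only the distances matter, we may replace $\bm\nu_k$ by $(\bm\nu_k^0,b\bm e_k)$.

Write $\bm x=(\bm x^0,\bm\xi)$ accordingly, and let $f_k^0$ be the density of $N(\bm\nu_k^0,\bm I)$.
For fixed $\bm x^0$, put $W_k=f_k^0(\bm x^0)e^{b\xi_k-b^2/2}$, with maximum $M$ and sum $T$. Then
\[
H_{kl}=\int\E(W_k1\{W_l=M\})\,d\bm x^0\le\int\E\frac{W_kW_l}M\,d\bm x^0,\qquad S_{kl}=\int\E\frac{W_kW_l}T\,d\bm x^0 .
\]
Reweighting the law of $\bm\xi$ in proportion to $W_kW_l$ only shifts $\xi_k$ and $\xi_l$ by $b$.
Lemma \ref{lem:lognormal} applies under the reweighted law and gives $H_{kl}\le BS_{kl}$. Hence $H\le2BS$.

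(2) Use the means \eqref{eq:example} with $a_K=1$ and $a_k=0$ otherwise.
Then $S=\int f_K(F-f_K)/F\le1$.
Let $z_0=\sqrt{2L}\ge b$.
If $x_K>r$ and $x_j<z_0$ for all $j<K$, then
\[
rx_K-r^2/2>r^2/2=bz_0-b^2/2>bx_j-b^2/2\qquad(j<K),
\]
so $\bm x\in V_K$.
Using $\Phi(-z_0)\le1/(2K)$ and (F1), we get
\[
H\ge\sum_{k<K}H_{kK}\ge(K-1)\Phi(-r)\Phi(z_0-b)\Phi(z_0)^{K-2}\ge\frac{K\phi(r)}{8(1+r)} .
\]
It remains to note that $Ke^{-r^2/2}=\exp\{(\sqrt L-\Delta/2)^2\}$, that $r^2\le2\Delta\sqrt L$, and that $8\sqrt{2\pi}<21$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:small}}]
Let $t=\Delta\sqrt L$. If $t<1$, the claim follows from $\rho\le K$.
So assume that $1\le t\le c_\epsilon L$. In particular, $K$ is large when $c_\epsilon$ is small.

Fix a class $l$. In this proof, $j$ and $k$ range over the other classes, and we drop the index $l$ from $V_l$, $d_{kl}$, $w_{kl}$, $H_{kl}$ and $Q_{kl}$.
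Put $u_k=w_kf_k$ and $I=\int_V\max_ku_k$. We will show that
\begin{equation}\label{eq:goal}
\sum_kw_kH_k\le4e^{-(1-3\epsilon)t}\Big(KI+\sum_kw_kQ_k\Big).
\end{equation}
Summing \eqref{eq:goal} over $l$ and applying Lemma \ref{lem:basic} then proves the theorem.

\emph{Step 1: competition from nearby classes.}
Let $\Pi_k$ be $N(\bm\nu_k,\bm I)$ conditioned on the half-space $\{f_l\ge f_k\}$, so that $H_k=Q_k\Pi_k(V)$.
Under $\Pi_k$, the coordinate $z$ in \eqref{eq:pair} has density proportional to $\phi(z)e^{-d_kz/2}$ on $z\ge0$, and the orthogonal part of $\bm x-\bm c_{kl}$ is an independent standard normal vector.
The variable $z$ is stochastically smaller than both $|\xi_1|$ and an exponential variable with rate $d_k/2$.
Hence $\E z\le1$ and
\begin{equation}\label{eq:overshoot}
\Pi_k\{\ln(f_l/f_k)>4t\}\le e^{-2t}.
\end{equation}
Let $A$ be a nonempty set of classes with $d_{jk}\le r$ and $d_j^2-d_k^2\le\kappa$ for all $j\in A$, where $r>0$ and $\kappa\in\mathbb R$. We have
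\[
\ln(f_j/f_k)=(\bm x-\bm c_{kl})'(\bm\nu_j-\bm\nu_k)-(d_{jk}^2+d_j^2-d_k^2)/4 .
\]
Thus $\Lambda=\max_{j\in A}\ln(f_j/f_k)$ is $r$-Lipschitz.
Replacing $z$ by a standard normal variable changes the mean of $\Lambda$ by at most $2r$.
So its mean under $\Pi_k$ is at least $\omega(A)-2r-(r^2+\kappa)/4$. By (F2) and $t\ge1$,
\begin{equation}\label{eq:compete}
\Pi_k\{\Lambda\le\omega(A)-4r\sqrt t-(r^2+\kappa)/4\}\le e^{-2t}.
\end{equation}

\emph{Step 2: active classes.}
Call $k$ \emph{active} if $\Pi_k(V)>2e^{-2t}$. A class that is not active satisfies
\begin{equation}\label{eq:inactive}
w_kH_k\le2e^{-2t}w_kQ_k .
\end{equation}
If $k$ is active, then $V$ contains a point outside the events in \eqref{eq:overshoot} and \eqref{eq:compete}.
At that point $\Lambda\le\ln(f_l/f_k)\le4t$.
With $r=16\sqrt t$, this gives $\omega(A)\le132t+\kappa/4$.

Let $B_k$ be the set of active classes within distance $16\sqrt t$ of the active class $k$.
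For $j\in B_k$, take $A=\{j\}$ and $\kappa=d_j^2-d_k^2$. Since $\omega(A)=0$, we get $d_k^2-d_j^2\le528t$.
Exchanging $j$ and $k$, and then taking $A=B_k$, we obtain
\begin{equation}\label{eq:active}
|d_j^2-d_k^2|\le528t\quad(j\in B_k),\qquad\omega(B_k)\le264t .
\end{equation}

\emph{Step 3: crowded classes.}
Let $r_1=\epsilon\sqrt t/5$ and
\[
A_k=\{j: d_{jk}\le r_1,\ d_j^2-d_k^2\le r_1^2,\ w_j\ge w_k\}.
\]
Call $k$ \emph{crowded} if $|A_k|\ge K^{1-\epsilon}$.
For such $k$ and large $K$, (S1) and (F3) give $\omega(A_k)\ge(1-\epsilon)^{3/2}t\ge(1-2\epsilon)t$.
Also $4r_1\sqrt t+r_1^2/2\le\epsilon t$.
By \eqref{eq:compete}, outside a set of $\Pi_k$-probability at most $e^{-2t}$, some $j\in A_k$ has $f_j\ge e^{(1-3\epsilon)t}f_k$ and therefore $u_j\ge e^{(1-3\epsilon)t}u_k$.
Hence every crowded class satisfies
\begin{equation}\label{eq:crowded}
w_kH_k\le e^{-(1-3\epsilon)t}I+e^{-2t}w_kQ_k .
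\end{equation}

\emph{Step 4: counting the remaining classes.}
Let $\mathcal R$ be the set of classes that are active and not crowded, and fix $k\in\mathcal R$.
By \eqref{eq:active} and (F3), a maximal $(r_1/2)$-separated subset of $B_k$ has at most $\exp(Ct/\epsilon^2)$ members.
So $B_k$ splits into that many sets of diameter at most $r_1$.
By \eqref{eq:active}, each of these splits into at most $C/\epsilon^2$ parts on which $d_j^2$ varies by at most $r_1^2$.

Among the members of $\mathcal R$ in one part, let $j$ have the smallest weight $w_j$.
All of these members lie in $A_j$, and $j$ is not crowded, so there are fewer than $K^{1-\epsilon}$ of them.
Put $N=Ke^{-t}$. If $c_\epsilon$ is small enough, then $N\ge1$ and
\begin{equation}\label{eq:count}
|B_k\cap\mathcal R|\le K^{1-\epsilon}\exp(Ct/\epsilon^2)\le N .
\end{equation}

\emph{Step 5: their contribution.}
At a point $\bm x$, order $\mathcal R$ by decreasing $u_k(\bm x)$.
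The first $\lceil2N\rceil$ terms sum to at most $3N\max_ku_k$.
By \eqref{eq:count}, each later $k$ has at least $N$ predecessors $j$ with $d_{jk}>16\sqrt t$, and $u_k\le\sqrt{u_ju_k}$ for each of them. Thus
\[
\sum_{k\in\mathcal R}u_k\le3N\max_ku_k+\frac1N\sum_{j,k:\,d_{jk}>16\sqrt t}\sqrt{u_ju_k}.
\]
For a pair in the last sum, the means of $\Pi_j$ and $\Pi_k$ lie within distance $1$ of $\bm c_{jl}$ and $\bm c_{kl}$.
They are therefore at least $d_{jk}/2-2\ge6\sqrt t$ apart.
By (F2), each law puts mass at most $e^{-9t/2}$ on the far side of the hyperplane bisecting the two means.
The Cauchy--Schwarz inequality on each side gives $\int_V\sqrt{f_jf_k}\le2e^{-2t}\sqrt{Q_jQ_k}$. Consequently,
\[
\sum_{k\in\mathcal R}w_kH_k\le3NI+\frac{2e^{-2t}}N\Big(\sum_k\sqrt{w_kQ_k}\Big)^2\le3Ke^{-t}I+2e^{-t}\sum_kw_kQ_k .
\]
Adding the bounds \eqref{eq:inactive} and \eqref{eq:crowded} for the classes outside $\mathcal R$ yields \eqref{eq:goal}.
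\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(1) The upper bound follows from Theorem \ref{thm:contrast}(1) and $R\le1/\phi$.
The lower bound is Theorem \ref{thm:contrast}(2) if $\tau<4$, and is $\rho_2\ge1$ if $\tau=4$.

(2) The upper bound follows from Theorem \ref{thm:contrast}(1) and $R(z)\le1/z$.
The lower bound follows from Theorem \ref{thm:simplex}, since equidistant classes satisfy (S2) and $2/\sqrt\tau>1/2$.

(3) Here $\Delta-4\sqrt L\to\infty$, and the bounds in Theorem \ref{thm:universal} are uniform over all models satisfying (S1).

(4) With $t=\Delta\sqrt L\to\infty$, Theorem \ref{thm:contrast}(2) gives $\rho_2\ge Ke^{-t}/\{21(1+\sqrt{2t})\}$.
For every fixed $\epsilon$, Theorem \ref{thm:small} eventually gives $\rho_1\le16Ke^{-(1-3\epsilon)t}$.
The claim follows because $\rho_2\le\rho_1$.
\end{proof}

\end{document}
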